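# Alpha Pruning on the Infinite Sliding-Tile Puzzle

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*The usual explanation of the success of alpha pruning on sliding-tile puzzles replaces the puzzle by a tree with independent edge costs, which is meant to become accurate as the board grows. We ask whether it does. We analyze lookahead with Manhattan Distance, without duplicate detection, on random instances of the puzzle itself, letting first the board size and then the search horizon tend to infinity. The tree model makes two predictions. The first, that the minimin value stays bounded, is almost surely true. The second, that the expected number of nodes is polynomial in the horizon, is false. Measured by expected nodes, the effective branching factor is exactly 2 under every node ordering, against 1 in the model and 3 for brute force. With a fixed operator order, the cost is also almost surely superpolynomial. Initializing alpha by a shortest-path computation on the board makes it almost surely at most quadratic.*

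## 1. Introduction

A real-time problem solver chooses each move by a search of limited depth. How far it can see depends on how fast the cost of that search grows with depth. This growth is summarized by the *effective branching factor*, the limit of the $k$th root of the expected number of nodes generated in a search to horizon $k$. For sliding-tile puzzles, it has been studied both by experiment and through a random tree model.

### 1.1. Lookahead in sliding-tile puzzles

Korf's *minimin* search [1] finds the least value of $f=g+h$ among the nodes at depth $k$, where $g$ counts moves and $h$ is Manhattan Distance. *Alpha pruning* computes this value depth-first. It keeps the best frontier value found so far in a variable $\alpha$, and expands a node only if its value is below $\alpha$. Korf observed that larger puzzles can be searched more deeply with the same number of nodes, although their branching factors are larger. He left the analytic determination of the effective branching factor open.

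### 1.2. Random trees

To explain the observation, Korf used the model of Karp and Pearl [2], a uniform tree whose edges independently cost zero or one. He noted that it does not match puzzles of practical size, and suggested that it becomes valid as the size tends to infinity. In that limit a node has three children, and each move leaves $f$ unchanged with probability one half.

The model has since been analyzed in detail [3, 4, 5]. When a node has more than one zero-cost child on average, the minimin value stays bounded, and depth-first branch-and-bound with node ordering takes polynomial expected time. Zhang and Korf [4] based their explanation of the puzzle anomaly on this model. The prediction for large puzzles is therefore an effective branching factor of 1. The analysis of Korf, Reid and Edelkamp [6] dispenses with independent edges, but it concerns IDA* on a fixed puzzle with a growing threshold.

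### 1.3. The limit of large puzzles

Does the puzzle actually behave like the random tree as the board grows? The tree has fresh randomness on each of about $3^k$ edges. The puzzle, however large, has only $O(k^2)$ tiles within reach, and every path must share them.

We work with the true limit of the puzzle. The prediction of a bounded minimin value survives (Theorem 1). The prediction of polynomial cost fails, and the effective branching factor is exactly 2 (Theorem 2). This solves Korf's open problem in the limit that he proposed. We then consider typical rather than average instances (Theorems 3 and 4), and the effect of the walls (Theorem 5).

## 2. The Infinite Puzzle

Number the rows and columns of an $n\times n$ board from zero, starting in the southwest corner. Fix $0<p,q<1$, and choose a uniformly random solvable state with the blank at $(\lfloor pn\rfloor,\lfloor qn\rfloor)$. Once the blank is placed, the solvable states are the arrangements of one parity [7]. Hence any $n^2-3$ other cells hold a uniformly random sequence of distinct tiles.

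A search to horizon $k$ touches only cells within distance $k$ of the blank. As $n\to\infty$, the goal positions of their tiles, divided by $n$, become independent and uniform. With probability tending to one, none of these goals is within $k$ rows or $k$ columns of the blank. All that matters about a tile is then the quadrant in which its goal lies.

This leads to the *infinite puzzle*. Its cells are $\mathbb Z^2$, with the blank at the origin. Each tile *prefers* west with probability $p$, and otherwise east. It also prefers south with probability $q$, and otherwise north. All preferences are independent, and a tile keeps them when it moves. A move is *good* if the tile slides in a direction that it prefers, and *bad* otherwise. The direction of a move will always mean the direction of the blank.

The search tree consists of the move sequences in which no move reverses the previous one. Other duplicate states are not detected. The *cost* $c(v)$ of a node $v$ is its number of bad moves, so that $f$ at $v$ exceeds $f$ at the root by $2c(v)$. We measure $\alpha$ in units of cost, and write $V_k$ for the least cost at depth $k$.

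A *node ordering* is any rule for ordering children, even one that knows the whole tree. We allow $\alpha$ either to be reset to infinity at each child of the root, as in [1], or to be carried over. Let $N_k^-$ and $N_k^+$ be the least and greatest numbers of nodes generated, over all orderings and both variants.

For fixed $k$, the costs in the search tree of the $n\times n$ puzzle converge in distribution to those of the infinite puzzle. The expectations of $N_k^\pm$ therefore converge as well. If the initial state is uniform over all solvable states, the same holds with $(p,q)$ uniform on the unit square.

We will use three simple observations.

**(A)** Of a move and its reversal, exactly one is good.

**(B)** After any fixed move sequence, the state as seen from the blank has the same distribution as the initial state. The sequence merely permutes independent, identically distributed tiles.

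**(C)** If $v$ is expanded and no frontier node below it has cost $c(v)$, then every descendant of cost $c(v)$ is generated. The reason is that $\alpha>c(v)$ throughout the search of that subtree.

## 3. The Minimin Value

Can the blank go on forever with only finitely many bad moves? We first turn this into a question about the initial state.

### 3.1. Open paths

For adjacent cells $u$ and $v$, call the arc $(u,v)$ *open* if the tile initially on $v$ prefers to slide to $u$, and *closed* otherwise. To make the arcs translation invariant, we give the origin an imaginary tile too. Let $V$ be the least number of closed arcs on an infinite self-avoiding path from the origin.

**Lemma 1.** *If $V$ is finite, then only finitely many nodes have cost less than $V$, and $V_k=V$ for all sufficiently large $k$.*

**Proof.** When the blank first enters a cell, it moves the original tile of that cell, so the move is bad exactly when the arc is closed. Following a best infinite self-avoiding path thus gives $V_k\le V$.

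By König's lemma, only finitely many self-avoiding paths from the origin have fewer than $V$ closed arcs. Let $R$ be the set of their cells. Any move sequence of cost less than $V$ stays in $R$, since tracing first entries back from a visited cell produces such a path. Within $R$, the good moves of a tile outnumber its bad moves by at most the Manhattan diameter of $R$. Hence these sequences have bounded length. □

### 3.2. Comparison with independent arcs

Arcs pointing east, north, west and south are open with probabilities $p$, $q$, $1-p$ and $1-q$. Having $3/2$ good continuations on average is not enough in the plane. If the arcs were independent and $p=q=1/2$, there would almost surely be no infinite open path [8, Lemma 2.5].

The arcs are not independent, however. Call the two horizontal arcs into a cell a *pair*, and likewise the two vertical arcs. In the puzzle, exactly one arc of each pair is open. We will show that this tips the balance.

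For $p=q=1/2$, reversing all arcs gives the directed-corner model, which Coupier, Henry, Jahnel and Köppl [8] proved to percolate. We need paths in the opposite direction, and we need all $p$ and $q$. Our plan is due to Grimmett [9], who showed that a self-dual randomly oriented lattice percolates once any positive density of arcs is added. Here no arcs are added, and the gain comes from the dependence within pairs. We use local modification in the manner of Aizenman and Grimmett [10], together with the boundary sum of Duminil-Copin and Tassion [11].

For $0\le s\le1$, define a measure $P_s$ under which the pairs are independent. Each pair follows the law of the puzzle with probability $s$. Otherwise its two arcs are independent, with the same individual probabilities. Thus $P_1$ is the puzzle. Put $\eta=\min\{p(1-p),q(1-q)\}$.

A pair is *decisive* for an event if, with all other arcs unchanged, the event fails when both of its arcs are closed but holds when either one is open. The next lemma is a quantitative comparison of the kind studied in [12].

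**Lemma 2.** *Let $A$ be the event that an open path, using arcs from a given finite set, leads from the origin to a given set of cells. Then*
$$\frac{d}{ds}P_s(A)\ge\eta\sum_{\text{pairs}}P_s(\text{the pair is decisive for }A)\ge0 .$$

**Proof.** The derivative is the sum, over pairs, of the change in probability when that pair is switched from the independent law to the law of the puzzle. Take a horizontal pair and fix all other arcs. Let $F_{ij}$ be the indicator of $A$ when its eastward and westward arcs have states $i$ and $j$, where 1 means open. The change is
$$pF_{10}+(1-p)F_{01}-\big[p^2F_{10}+(1-p)^2F_{01}+p(1-p)(F_{00}+F_{11})\big],$$
which equals $p(1-p)(F_{10}+F_{01}-F_{11}-F_{00})$.

A self-avoiding path uses at most one arc of a pair, so $F_{11}=\max(F_{10},F_{01})$. The last factor is therefore $\min(F_{10},F_{01})-F_{00}$, the indicator that the pair is decisive. Vertical pairs are treated in the same way. □

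Let $\Lambda_r=[-r,r]^2$. Let $A_r$ be the event that an open path from the origin leaves $\Lambda_r$, and put $\theta_r(s)=P_s(A_r)$. For a finite set $S$ of cells containing the origin, define
$$\psi_s(S)=\sum_{(u,v):\ u\in S,\ v\notin S}P_s(\text{an open path within }S\text{ leads from }0\text{ to }u).$$

**Lemma 3.** *For all such $S$ and all $s$, $\psi_s(S)\ge1$.*

**Proof.** By Lemma 2 it suffices to treat $s=0$. Assume that $\psi_0(S)<1$, and choose $L$ with $S\subseteq\Lambda_{L-1}$. Let $K$ be the set of cells reachable from the origin within $S$.

An open path that leaves $\Lambda_{r+L}$ has a last cell $u$ in $K$. Its next cell $v$ is outside $S$, and from there the path leaves $v+\Lambda_r$ while avoiding $K$. The event $K=K_0$ depends only on arcs with tails in $K_0$, so it is independent of paths that avoid $K_0$. Summing over $K_0$ and $(u,v)$ gives
$$\theta_{r+L}(0)\le\psi_0(S)\,\theta_r(0).$$
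Thus $\theta_r(0)$ decays exponentially.

Call an arc of the dual lattice open if the arc crossing it from its left to its right is closed. Dual arcs pointing south, east, north and west are independently open with probabilities $p$, $q$, $1-p$ and $1-q$. The dual is therefore a rotated copy of $P_0$.

Except with probability $(2r+1)^2\theta_r(0)$, all cells reachable from $\Lambda_r$ lie in $\Lambda_{2r}$. Their outer boundary, traversed counterclockwise, is then an open dual circuit surrounding $\Lambda_r$. Its leftmost vertex has at most $(4r+2)^2$ possible positions, and the circuit travels more than $r$ columns from it. Hence
$$1\le\big((2r+1)^2+(4r+2)^2\big)\theta_r(0),$$
which contradicts exponential decay. □

### 3.3. Boundedness of the minimin value

**Theorem 1.** *In the infinite puzzle with $0<p,q<1$, there is a positive probability that the blank can make good moves forever. With probability one, $V$ is finite and $V_k=V$ for all sufficiently large $k$.*

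**Proof.** Fix $r\ge2$ and $s\le1/2$. For $u\in\Lambda_r$, let $E_u$ be the event that $A_r$ fails, but would hold if some one arc out of $u$ were opened. We first bound the total probability of these events, and then convert them into decisive pairs.

Let $\mathcal S$ be the set of cells of $\Lambda_r$ from which no open path leaves $\Lambda_r$. The event $\mathcal S=S$ says that every arc from $S$ to its complement is closed, and that every cell of $\Lambda_r\setminus S$ has an open path out of $\Lambda_r$ avoiding $S$. It depends only on arcs with heads outside $S$. Since the arcs of a pair have the same head, it is independent of the arcs within $S$.

If $\mathcal S=S$, an open path within $S$ leads from the origin to $u$, and some arc $(u,v)$ leaves $S$, then $E_u$ holds. By Lemma 3,
$$4\sum_uP_s(E_u)\ge\sum_{S\ni0}P_s(\mathcal S=S)\,\psi_s(S)\ge1-\theta_r(s).\tag{1}$$

Now suppose that $E_u$ holds. There is a self-avoiding path $\pi$ from the origin, ending at its first cell outside $\Lambda_r$, whose only closed arc has tail $u$. Choose a $3\times3$ block $Q\subseteq\Lambda_r$ that contains $u$ and a neighbor of $u$ on $\pi$, and whose center $o$ is not the origin. Let $a$ and $z$ be the first and last cells of $\pi$ in $Q$. They are distinct, and both lie on the ring of eight cells around $o$.

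Choose a route from $o$ to $z$. It is a single arc if $z$ is adjacent to $o$. Otherwise it passes through a common neighbor of $o$ and $z$ other than $a$. The ring cells off this route form a connected set $R$ containing $a$. Close every arc with an endpoint in $Q$, and then open the following:

- the arc of $\pi$ entering $a$, if there is one, and the arc of $\pi$ leaving $z$;
- the arcs of the route;
- all arcs between adjacent cells of $R$.

Consider the pair of arcs into $o$ that is perpendicular to the first arc of the route. Both have their tails in $R$. Opening either one connects $a$ to $z$, and so makes $A_r$ hold. With both closed, an open path from the origin that meets $Q$ cannot get out of $R$, while a path that avoids $Q$ uses only unchanged arcs. Thus $A_r$ fails, and the pair is decisive.

The modification affects only the 98 pairs in $u+\Lambda_3$. Since $s\le1/2$, each state of a pair has probability at least $\eta^2/2$. Conditioning on the remaining pairs gives
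$$P_s(\text{some pair in }u+\Lambda_1\text{ is decisive})\ge(\eta^2/2)^{98}P_s(E_u).$$
Sum over $u$, which counts each pair at most nine times, and apply (1) and Lemma 2. We obtain $\theta_r'(s)\ge\kappa(1-\theta_r(s))$ on $[0,1/2]$, with $\kappa>0$ independent of $r$. Hence
$$\theta_r(1)\ge\theta_r(1/2)\ge1-e^{-\kappa/2}.$$
Letting $r\to\infty$, the origin starts an infinite self-avoiding open path with positive probability.

The event that some cell starts such a path is translation invariant, so by ergodicity it has probability one. Take a self-avoiding lattice path from the origin until it first meets that open path, and follow the open path from there. This shows that $V$ is finite, and Lemma 1 completes the proof. □

## 4. The Effective Branching Factor

On the random tree, a bounded minimin value goes together with a cheap search. The puzzle differs because the blank can make a very large number of good moves in a small region. To determine the cost, we bound the number of cheap paths, show that alpha pruning follows only cheap paths, and construct a region that attains the bound.

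### 4.1. Counting cheap paths

Every state has four neighbors, and by (A) each edge of the state graph is good in exactly one direction. This suggests a growth rate of at most 2. The following lemma confirms it for paths of any length. It is a weak form of Berger's power inequality for the numerical radius [13], which we prove directly.

For $0<\delta\le1$, let $Z_j$ be the sum of $\delta^{\text{cost}}$ over all sequences of at most $j$ moves, with reversals allowed. Write $\|G\|=(\mathbb E\,G^2)^{1/2}$.

**Lemma 4.** *For all $p$ and $q$, $\|Z_j\|\le e(j+1)(2+2\delta)^j$.*

**Proof.** Let $\omega$ be a state as seen from the blank, and let $d\omega$ be the state after a move in direction $d$. Let $W_d(\omega)$ be 1 if that move is good and $\delta$ if it is bad. Define
$$TG(\omega)=\sum_dW_d(\omega)G(d\omega),$$
so that $Z_j=\sum_{i\le j}T^i1$.

By (A), $W_d(\omega)+W_{-d}(d\omega)=1+\delta$. By (B), we may replace $\omega$ by $d\omega$ inside an expectation. For bounded $G$, pairing each direction with its opposite therefore gives
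$$\mathbb E[G\cdot TG]=\frac{1+\delta}{2}\sum_d\mathbb E[G(\omega)G(d\omega)]\le\rho\|G\|^2,\qquad\rho=2+2\delta .$$

For $j\ge1$, put $z=j/((j+1)\rho)$ and $G=\sum_{i\le j}z^iT^i1$. Then $0\le G\le1+zTG$. Multiplying by $G$ and taking expectations gives $\|G\|^2\le\|G\|+z\rho\|G\|^2$, and hence $\|G\|\le j+1$. Finally, $Z_j\le z^{-j}G\le e\rho^jG$. The case $j=0$ is trivial. □

### 4.2. Finding cheap paths

Lemma 4 is useful only if $\alpha$ quickly becomes small. Theorem 1 does not suffice for this, because even exponentially rare instances can affect the expectation. We need cheap paths to exist with overwhelming probability.

We obtain them by gathering tiles that travel the same way into lanes, an idea that also underlies Zhong's approximation algorithm [14]. We use Parberry's theorem [15] that any reachable arrangement of an $m\times m$ puzzle can be reached in $O(m^3)$ moves.

**Lemma 5.** *Let $0<\varepsilon\le1/10$. There are $\gamma>0$ and $k_0$, independent of $p$ and $q$, such that the following holds for $k\ge k_0$. Except with probability $e^{-\gamma k^2}$, a given node has a descendant $k$ moves below it whose cost exceeds its own by at most $6\varepsilon k-1$.*

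**Proof.** By (B), the state at the node has the initial distribution. We first allow reversals, and find a sequence with at most $5\varepsilon k$ bad moves and at least $(2-4\varepsilon)k$ good moves.

Divide the rows below the blank into strips of height $m$, where $m$ depends only on $\varepsilon$. The blank can walk down its column to the top row of any of the first $\lfloor\varepsilon k/m\rfloor$ strips at cost at most $\varepsilon k$, disturbing no other column. The strips are independent. It therefore suffices to show that, with probability $1-e^{-\Omega(k)}$, the tiles of one strip outside that column permit at least $(2-4\varepsilon)k$ good moves at cost at most $4\varepsilon k$.

If $p\ge1-\varepsilon$, make $2k$ moves east. If $p\le\varepsilon$, make $2k$ moves west. In both cases Hoeffding's inequality gives the claim.

Otherwise, cut the strip east of the blank into $m\times m$ blocks, and group them into *segments* of $m^3$ consecutive blocks. Call a segment *usable* if each of its blocks has more than $m$ tiles of each horizontal preference. For large $m$ this has probability at least $1/2$, uniformly for $\varepsilon\le p\le1-\varepsilon$. The blank visits the segments in turn, and crosses an unusable one along its top row.

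In a usable segment, the blank enters each block at its top left cell, which pushes one tile out. It rearranges the block so that the bottom row prefers west, the row above it prefers east, and the blank is at the top right. Parity can be corrected by exchanging two other tiles in the target arrangement. For the whole segment this takes $O(m^6)$ moves.

The blank then descends to the second-lowest row, and circles the bottom two rows of the segment counterclockwise for $m^3(2m^4-1)$ moves. Each of the $2m^4-1$ tiles in these rows advances $m^3$ places. All its moves are good unless it changes rows, which at most $2m^3$ tiles do. This gives at least $m^7$ good moves and at most $2m^6$ bad ones. The blank finally returns to the top right cell of the segment.

Each segment thus costs $O(m^6)$. With probability $1-e^{-\Omega(k)}$, at least a quarter of the first $\lceil8k/m^7\rceil$ segments are usable. They supply at least $2k$ good moves. For large $k$ the total cost is $O(k/m)$, with an absolute constant, and we choose $m$ to make this at most $4\varepsilon k$.

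It remains to remove reversals. Repeatedly cancel adjacent opposite moves. By (A), each cancellation deletes one good and one bad move, so at least $(2-9\varepsilon)k\ge k$ moves remain.

The first of these might reverse the move that led to the node. To prevent this, begin with three turns around a $2\times2$ square, which take twelve moves and restore the state. There are eight such loops. At most two create a reversal at their start, and two at their end, so a suitable loop exists. The first $k$ moves of the resulting sequence cost at most $5\varepsilon k+12\le6\varepsilon k-1$. □

### 4.3. A trap

We now construct a region in which the blank has almost two choices at almost every move, but must eventually run out of good moves. It is a diagonal band with two opposing lanes (see Fig. 1). Call a move sequence good if all its moves are good.

```
          + + + o - -
        + + + - - -
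      + + + - - -
    + + + - - -
  + + + - - -
+ + + - - -
```

Fig. 1. A trap with $w=3$ and $\ell=6$. The blank is o. Tiles marked + prefer north and east, and tiles marked − prefer south and west.

**Lemma 6.** *Fix $w\ge3$ and put $\lambda=2\cos(\pi/(w+1))$. For each $\ell\ge3$ there is a pattern of preferences on $O(\ell)$ cells, within distance $O(\ell)$ of the blank, with the following properties.*

1. *Every good sequence has fewer than $w(\ell+2w)^2$ moves.*
2. *At least $\lambda^{(w-1)\ell^2}e^{-O(\ell)}$ good sequences begin with a westward move.*

*The implied constants depend only on $w$.*

**Proof.** Call $x-y$ the *offset* of the cell $(x,y)$. The band consists of the cells in rows $1,\dots,\ell$ with offsets $-w,\dots,w-1$. Those with negative offset form the left lane, and hold + tiles. The others form the right lane, and hold − tiles, except that the blank is at $(\ell,\ell)$. Within the band, a good move takes the blank south or west onto a + tile, or north or east onto a − tile.

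A cell bordering the band has at most one horizontal and one vertical neighbor in it. Let its tile prefer the directions away from those neighbors. Then no good move leaves the band.

For the first property, put $\sigma(x,y)=x+y-\ell$. Let $\Phi$ be the sum of $\sigma$ over the + tiles of the band, minus the sum over its − tiles. Each good move increases $\Phi$ by one. Initially $\Phi=\ell-w^2\ell$, and at all times
$$\Phi\le\sum_{y=1}^{\ell}2w\big(|2y-\ell|+w\big)\le w(\ell^2+1)+2w^2\ell .$$
The difference is less than $w(\ell+2w)^2$.

For the second property, observe that a run of good south and west moves changes the pattern of signs only at its ends. Its first cell becomes +, and its last becomes blank. Similarly, a run of good north and east moves makes its first cell − and its last blank.

We proceed in phases $i=1,\dots,\lfloor(\ell-1)/2\rfloor$. Phase $i$ has bottom row $a=i$ and top row $z=\ell+1-i$, and consists of laps $j=1,\dots,w-1$. At the start of lap $j$ the following will hold:

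- in row $z$, the blank is at offset $j-1$, with + tiles to its west and − tiles to its east;
- in row $a$, the tiles at offsets at most $-j$ are +, and the others are −;
- the rows in between have their original signs.

A lap has four parts.

1. Go west to offset $-2$, and step south to offset $-1$ of row $z-1$.
2. Follow *any* south and west path in the left lane to offset $-1$ of row $a+1$. Go west to offset $-j-1$, and step south to offset $-j$ of row $a$.
3. Go east to offset $1$, and step north to offset $0$ of row $a+1$.
4. Follow *any* north and east path in the right lane to offset $0$ of row $z-1$. If $j<w-1$, go east to offset $j+1$ and step north to offset $j$ of row $z$. If $j=w-1$, the blank is already in position for the next phase.

Parts 1 and 2 form one run over + tiles, and parts 3 and 4 form one run over − tiles. All moves are therefore good, and the stated conditions hold again for the next lap.

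The offsets along a freely chosen path form a closed walk of length $2(\ell-1-2i)$ from an end vertex of a path graph with $w$ vertices. That graph has largest eigenvalue $\lambda$, with a positive eigenvector. By the spectral decomposition, the number of such walks of even length $t$ is at least a positive constant times $\lambda^t$. There are $O(\ell)$ freely chosen paths, of total length
$$4(w-1)\sum_i(\ell-1-2i)=(w-1)\ell^2-O(\ell).$$
Multiplying the numbers of choices gives the second property. □

### 4.4. Efficiency of alpha pruning

The trap uses only $O(\ell)$ tiles but sustains about $w\ell^2$ moves. Its improbability therefore has no effect on the exponential growth rate, and the two bounds meet.

**Theorem 2.** *In the infinite puzzle with $0<p,q<1$, the effective branching factor of alpha pruning is 2 under every node ordering:*
$$\lim_{k\to\infty}(\mathbb E\,N_k^-)^{1/k}=\lim_{k\to\infty}(\mathbb E\,N_k^+)^{1/k}=2 .$$
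*Likewise, for a uniformly random solvable state of the $n\times n$ puzzle,*
$$\lim_{k\to\infty}\ \lim_{n\to\infty}\ (\mathbb E\,N_k^\pm)^{1/k}=2 .$$

**Proof.** For the lower bound, fix $w$ and take $\ell=\lfloor\sqrt{k/w}\rfloor-2w$. With probability $e^{-O(\sqrt k)}$, the initial state shows the pattern of Lemma 6. No frontier node then has cost zero, so by (C) every good sequence is generated. These sequences all belong to the search tree, since by (A) they contain no reversals. Thus
$$\mathbb E\,N_k^-\ge\lambda^{(1-1/w)k}e^{-O(\sqrt k)} .$$
As $w\to\infty$, the base $\lambda^{1-1/w}$ tends to 2.

For the upper bound, fix $\varepsilon\le1/10$ and take $\delta=\varepsilon$. There are fewer than $4^{k+1}$ nodes of depth at most $k$. Instances in which the conclusion of Lemma 5 fails at one of them contribute at most $4^{2k+2}e^{-\gamma k^2}$ to the expectation, which tends to zero. Consider any other instance.

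The algorithm consists of at most four searches that start with $\alpha=\infty$. Each begins by descending to the frontier along some path. Let $u$ be an expanded node off this first descent. Let $v$ be its deepest ancestor on the descent, and let $v'$ be the next node of the descent. The subtree of $v'$ is finished before $u$ is reached, so $\alpha$ is then at most the least frontier cost below $v'$. By Lemma 5,
$$c(u)<\alpha\le c(v')+6\varepsilon k-1\le c(v)+6\varepsilon k .$$

If $v$ has depth $j$ and state $\omega_v$, the number of such nodes $u$, together with $v$ itself, is therefore at most $\varepsilon^{-6\varepsilon k}Z_{k-j}(\omega_v)$. Each expansion generates at most four nodes. Whatever the ordering,
$$N_k^+\le5+16\,\varepsilon^{-6\varepsilon k}\sum_{j=0}^{k}\ \max_{v\text{ at depth }j}Z_{k-j}(\omega_v).$$

There are at most $4^j$ nodes at depth $j$. By (B) and Lemma 4,
$$\mathbb E\max_vZ_{k-j}(\omega_v)\le\Big(\sum_v\mathbb E\,Z_{k-j}(\omega_v)^2\Big)^{1/2}\le2^je(k+1)(2+2\varepsilon)^{k-j}.$$
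Hence
$$\limsup_{k\to\infty}(\mathbb E\,N_k^+)^{1/k}\le(2+2\varepsilon)\,\varepsilon^{-6\varepsilon},$$
and the right side tends to 2 as $\varepsilon\to0$.

The upper bound is uniform in $(p,q)$, and the lower bound is uniform on $[1/4,3/4]^2$. Both therefore survive averaging over the unit square. The statement about $n\times n$ puzzles follows from Section 2. □

Korf found experimentally that ordering children by their $f$ values saves few nodes [1]. In the limit considered here, not even a perfect ordering changes the exponential growth rate of the expected cost.

## 5. Typical Instances

The lower bound in Theorem 2 comes from rare instances. Might the model still be right about a typical one? When the four operators are tried in a fixed order, it is not, because the first descent passes through small traps.

**Theorem 3.** *In the infinite puzzle with $0<p,q<1$ and a fixed operator order, there is $\beta>0$ such that, with probability one, alpha pruning generates at least $e^{\beta(\log k)^2}$ nodes for all sufficiently large $k$.*

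**Proof.** The first descent moves the blank in a straight line, and its interior nodes are all expanded. Use the pattern of Lemma 6 with $w=3$. Reflect it if necessary, so that the sequences counted there do not begin by reversing the direction of the descent.

Take $\ell=\lfloor a\log k\rfloor$, with $a>0$ small enough that the pattern has probability at least $k^{-1/2}$. By (B), it has the same probability at each node of the descent. Whether it appears at a node depends only on tiles that began within distance $O(\ell)$ of the blank's position there. Among the first $k/2$ nodes we can thus choose $\Omega(k/\log k)$ for which these events are independent.

The probability that none of them occurs is $e^{-\Omega(\sqrt k/\log k)}$, which is summable. By the Borel–Cantelli lemma, almost surely one occurs for every large $k$. At that node all good sequences are shorter than $k/2$, so none reaches the frontier. By (C), at least $2^{\ell^2}e^{-O(\ell)}$ nodes are generated. □

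This cost is avoidable, and Section 3 suggests how. Before searching the tree, search the board. Give closed arcs length one and open arcs length zero, and find a shortest self-avoiding path from the blank to a cell at Manhattan distance $k$. Its first $k$ moves lead to a frontier node. Start alpha pruning with $\alpha$ equal to the cost of that node, and do not reset it. We call this *seeded* alpha pruning.

**Theorem 4.** *Seeded alpha pruning always returns $V_k$. In the infinite puzzle with $0<p,q<1$, it almost surely runs in $O(k^2)$ time, with a constant that depends on the instance.*

**Proof.** The initial $\alpha$ is the cost of an actual frontier node, so the returned value is correct. The shortest-path computation involves $O(k^2)$ cells and lengths zero and one, and takes $O(k^2)$ time. The path that it finds has at most $V$ closed arcs. Only nodes of cost less than $V$ are then expanded. By Theorem 1 and Lemma 1, these almost surely form a finite set that does not depend on $k$. □

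## 6. The Corner of the Board

Korf observed that on puzzles of practical size the minimin value grows linearly with the horizon [1]. In those experiments the lookahead reaches the walls, whereas in our limit it does not. The walls can change both answers.

**Theorem 5.** *If the blank starts in a corner of an otherwise random solvable state, then in the limit $n\to\infty$ we have $V_k\ge k/2$, and the effective branching factor is 3 under every node ordering.*

**Proof.** Take the southwest corner. In the limit every tile prefers north and east, so a move is bad exactly when it takes the blank away from the corner. A node at depth $j$ with the blank at distance $r$ from the corner has cost $(j+r)/2$. Hence $V_k\ge k/2$, and every node with $j+r<k$ is expanded.

Fix $t\ge3$. In the plane there are at least $3^{t-3}$ walks of length $t$ without reversals that begin and end with an eastward move. At least $3^{t-3}/(2t+1)^2$ of them have the same displacement. Any four of these, rotated by successive quarter turns, form a closed loop without reversals. Such loops can also be concatenated without reversals.

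Walk to $(4t,4t)$ by east and north moves, and concatenate loops from there. This produces at least
$$\big(3^{t-3}/(2t+1)^2\big)^{k/t-O(1)}$$
expanded nodes. Take $k$th roots, and let $k$ and then $t$ tend to infinity. The resulting lower bound of 3 matches the branching factor of the whole tree. □

## 7. Conclusions

The random tree model is half right about large sliding-tile puzzles. When the board size tends to infinity before the horizon, the minimin value of a random instance almost surely stays bounded. The proof rests on planar duality and on the fact that a tile which is bad to move one way is good to move the other.

The model is wrong about cost. The expected number of nodes generated by alpha pruning is $2^{k+o(k)}$ under every node ordering, where 2 is half the degree of the state graph. With a fixed operator order even typical instances take superpolynomial time, and a preliminary search of the board almost surely reduces this to at most quadratic time.

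We have not determined whether unseeded alpha pruning is subexponential on typical instances, how duplicate detection changes the expected cost, or what happens when the horizon is comparable to the side of the board.
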